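# SHARP ROBUSTNESS IN BOUNDARY ESTIMATION: ATTAINING THE TARGET ERROR, AND THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent observations are made on a grid. An unknown boundary separates the nodes with distribution F from those with distribution G, and both distributions are unknown. The estimate must be chosen from a collection of candidates, none of which need be close to the truth. Krishnamoorthy and Carlstein (1992) bounded the asymptotic error of their estimator by a multiple of the error of the best candidate. The multiple is unbounded as F approaches G or as the regions become unbalanced.

We construct an estimator for which the multiple is 1, for every F ≠ G and with no restriction on the number of candidates. We also bound its excess error in finite samples.

For boundaries of bounded perimeter we prove a minimax lower bound. It matches the upper bound up to constants whenever the parameters scale as powers of the sample size, and up to a logarithm in general. The rate contains a term that is due solely to ignorance of F and G.

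## 1. INTRODUCTION

**1.1 The Boundary Estimation Problem.** Let $I$ be the grid of nodes $(i_1/n_1,\dots,i_d/n_d)$, $1\le i_l\le n_l$, in $[0,1]^d$, and put $n:=|I|$. Each node has the cell $\prod_l((i_l-1)/n_l,\,i_l/n_l]$. A *boundary* $T$ is a measurable partition $(\overline T,\underline T)$ of the cube. The real observations $X_i$, $i\in I$, are independent, with c.d.f. $F$ on $\overline\Theta$ and c.d.f. $G\neq F$ on $\underline\Theta$. The triple $(\Theta,F,G)$ is unknown.

An estimator must select one of $M$ candidates, which form the collection $\mathcal T_I$. With $\lambda$ for Lebesgue measure and $\circ$ for symmetric difference, the error of $T$ and the *target error* are
$$\partial(\Theta,T):=\min\{\lambda(\overline T\circ\overline\Theta),\lambda(\underline T\circ\overline\Theta)\},\qquad \eta:=\limsup_{n\to\infty}\min_{T\in\mathcal T_I}\partial(\Theta,T).$$
Limits are taken along a sequence of grids of strictly increasing size.

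We use three conditions of Krishnamoorthy and Carlstein (1992) [K&C below], with their numbering. Their condition R.2 is equivalent to $\eta=0$ and is not assumed.

**(R.1)** [Non-trivial Partitions] $\sigma:=\min\{\lambda(\overline\Theta),\lambda(\underline\Theta)\}>0$, and both regions of each candidate have positive volume and contain nodes.

**(R.3)** [Cardinality] $\log M=o(n)$.

**(R.4)** [Smoothness] The total volume of the cells meeting both $\overline T$ and $\underline T$ tends to zero, uniformly over $T\in\mathcal T_I\cup\{\Theta\}$.

**1.2 The Known Robustness Bound.** For a candidate $T$, evaluate at every observation the absolute difference between the empirical c.d.f.s of its two regions. Combine these $n$ numbers by a *mean-dominant norm*. This is a symmetric, monotone, homogeneous, subadditive function that equals 1 at $(1,\dots,1)$ and is at least the arithmetic mean. Multiplying by the proportions of nodes in the two regions gives a criterion $D_I(T)$. Its maximizer $\hat\Theta_I$ is the estimator of Carlstein and Krishnamoorthy (1992).

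Put
$$\rho(T):=|\lambda(\overline T\cap\overline\Theta)-\lambda(\overline T)\lambda(\overline\Theta)|,\qquad \eta^*:=\limsup\min_T\{\rho(\Theta)-\rho(T)\},$$
$$\mu:=\int|F-G|\,d\big(\lambda(\overline\Theta)F+\lambda(\underline\Theta)G\big)>0.$$
Theorem 1 of K&C states that, under R.1, R.3 and R.4,
$$\eta\le\limsup\partial(\Theta,\hat\Theta_I)\le\eta^*/(\sigma\mu)\quad\text{a.s.}\tag{1}$$
The right side is at least $\eta/\mu$.

**1.3 Improvements.**

*Robustness:* In Section 2 we construct an estimator that attains the left side of (1), without R.3. The limit statement alone could be obtained by projecting a consistent pilot estimate onto $\mathcal T_I$, but the resulting bound on the excess error is only the error of the pilot. Our finite-sample bound can be smaller by a power of $n$. We also find the best possible multiple for $\hat\Theta_I$ itself, namely $(1-\sigma)/\sigma$, which shows that a different estimator is needed.

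*Optimality:* In Section 3 we find the minimax rate of the excess error. It depends jointly on the sample size, the number of candidates, the target error, the perimeter, and the distance between $F$ and $G$. A logarithmic gap remains in one transition range.

**1.4 Related Work.** Ferger (2004) treats boundary estimation through set-indexed empirical processes. Optimal rates for boundaries of specified smoothness are given by Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Sadhanala, Wang and Tibshirani (2016) give rates for signals of bounded variation on grids. These rates concern the total error rather than the excess over the best candidate.

The closest methods are those of Syring and Martin (2020) and Kim and Ohn (2026). Their theory takes as given a threshold $t$ and a number between $F(t)$ and $G(t)$. Kim and Ohn suggest estimating the midpoint of these two values in practice. We know of no earlier minimax analysis of the excess error with $F$ and $G$ unknown.

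Several of our ingredients are borrowed. Centering at the midpoint is the usual correction for class-dependent label noise (Natarajan et al. 2013). Zhu, Song and Liu (2021) estimate noise rates from agreement between neighbors. We also use penalized least squares (Birgé and Massart 2001), quadratic functional estimation (Bickel and Ritov 1988), a variant of Lepski's (1990) method, and pairwise selection (Devroye and Lugosi 2001). The lower bounds use Assouad's argument and second moments of mixtures (Ingster and Suslina 2003).

## 2. ROBUSTNESS

**2.1 Motivation.** The factor $\mu$ can be removed from (1), but the dependence on balance cannot.

**Proposition 1:** *Under R.1, R.3 and R.4,*
$$\limsup\partial(\Theta,\hat\Theta_I)\le\frac{\eta^*}{\sigma}\le\frac{1-\sigma}{\sigma}\,\eta\quad\text{a.s.}$$
*For every $\sigma$, every $F\ne G$ and every mean-dominant norm, the factor $(1-\sigma)/\sigma$ is best possible.*

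[Proofs are collected in Section 2.4.] To see the cause, represent a boundary by a vector in $\{\pm1\}^I$, determined up to sign. Let $s$ represent $\Theta$. Let $\mathcal S$ consist of the at most $2M$ vectors, of both signs, that represent candidates.

Write $\langle a,b\rangle:=n^{-1}\sum_i a_ib_i$, with norm $\|\cdot\|$. Let $H(\tau,\tau')$ be the proportion of nodes at which two sign vectors differ. If $\tau$ represents $T$, define
$$\partial_I(\Theta,T):=\min\{H(\tau,s),H(-\tau,s)\},\qquad \eta_I:=\min_{T\in\mathcal T_I}\partial_I(\Theta,T),$$
and the *excess error* $\mathcal E(T):=\partial_I(\Theta,T)-\eta_I$. Let $\sigma_I$ be the smaller of the proportions of nodes in $\overline\Theta$ and $\underline\Theta$. Under R.4, $\sigma_I\to\sigma$, and $\partial_I-\partial\to0$ uniformly over the candidates.

The vector $Y(t):=(\mathbb I\{X_i\le t\})_{i\in I}$ has mean
$$f_t=\beta_t+\delta_ts,\qquad \beta_t:=\tfrac12\{F(t)+G(t)\},\qquad |\delta_t|=\tfrac12|F(t)-G(t)|.$$
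When $\delta_t\neq0$, the best candidate maximizes $|\langle\tau,f_t-\beta_t\rangle|$. The criterion $D_I$ instead centers $Y(t)$ at its overall average, which lies nearer to the value in the larger region. We therefore estimate the midpoint $\beta_t$. The key fact is that the entries of $f_t^2-2\beta_tf_t$ are all equal.

**2.2 The Calibrated Estimator.** For $j\ge0$, let $\Pi_j$ be the partition of $I$ into *blocks* induced by the left-open dyadic cubes of side $2^{-j}$. There are at most $K_j:=2^{jd}$ blocks. Two blocks are adjacent if they contain neighboring nodes. The adjacency graph is connected and has at most $dK_j$ edges.

The *complexity* $\ell(\tau)$ of $\tau\in\{\pm1\}^I$ is the smallest of the following numbers that applies:

- $\log(4M)$, if $\tau\in\mathcal S$;
- $j+h+3+\log\binom{dK_j}{h}$, if $\tau$ is constant on the blocks of $\Pi_j$ and exactly $h$ adjacent pairs of blocks have opposite signs.

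At most $2\binom{dK_j}{h}$ vectors have a given pair $(j,h)$. Hence
$$\sum_\tau e^{-\ell(\tau)}\le\tfrac12+2\sum_{j,h\ge0}e^{-j-h-3}\le1.$$

Let $\operatorname{clip}(a;b,w)$ be the point of $[b-w,b+w]$ nearest to $a$. Fix $x\ge1$ and a finite set $\mathcal J$ of levels containing 0. Split $I$ into $I_1$ and $I_2$ by independent fair coin tosses. Ties below are broken by fixed rules. If some quantity is undefined, a fixed candidate is returned.

*Step 1 (Pilot).* Put $Z_i(t):=2\,\mathbb I\{i\in I_1,\ X_i\le t\}$. Let $\hat f_t$ be the vector $g$ that minimizes
$$\|Z(t)-g\|^2+48\,\ell(\tau)/n\quad\text{over }\tau\in\{\pm1\}^I,\ g\in\operatorname{span}(1,\tau).$$
Choose $\hat t$ to maximize the standard deviation $\operatorname{sd}(\hat f_t)$ of the entries of $\hat f_t$. Write $\hat f_{\hat t}=\tilde\beta+\tilde\delta\tilde\tau$, where $\tilde\delta\ge0$ and $\tilde\tau$ is a sign vector. Put $Y:=Y(\hat t)$.

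*Step 2 (Midpoint).* Let $\tilde n$ be the smaller of the sizes of the two sets $I_2\cap\{\tilde\tau=\pm1\}$. Use only the levels $j\in\mathcal J$ with $K_j\le\tilde n/2$.

At level $j$, the *pieces* of sign $\pm$ are the sets $P=B\cap I_2\cap\{\tilde\tau=\pm1\}$, $B\in\Pi_j$, that have at least two nodes. In each piece choose, by a fixed rule, two disjoint subsets of size $h_P:=\lfloor|P|/2\rfloor$. Let $Y'_P$ and $Y''_P$ be the averages of $Y$ on them. Summing over the pieces of sign $\pm$, put
$$n_\pm:=\sum h_P,\qquad U_\pm:=\frac1{n_\pm}\sum h_PY'_PY''_P,\qquad V_\pm:=\frac1{n_\pm}\sum h_P(Y'_P+Y''_P),$$
$$\hat\beta_j:=\frac{U_+-U_-}{V_+-V_-},\qquad w_j:=2\sqrt{\frac x{\tilde n}}+\frac{3(\sqrt{K_jx}+x)}{\tilde n\tilde\delta}.$$
Start from $\hat\beta:=\hat\beta_0$. For each further level, in increasing order, replace $\hat\beta$ by $\operatorname{clip}(\hat\beta;\hat\beta_j,w_j)$.

*Step 3 (Selection).* For $\tau,\tau'\in\mathcal S$, define
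$$\Delta_1:=H(\tau,\tilde\tau)-H(\tau',\tilde\tau),\qquad \Delta_2:=\frac{\langle\tau'-\tau,\,Y-\hat\beta\rangle}{2\tilde\delta}.$$
With $y:=x+2\log(2M)$, put
$$w:=\frac{\sqrt{2H(\tau,\tau')y/n}+2w_0H(\tau,\tau')}{\tilde\delta},\qquad \hat\Delta(\tau,\tau'):=\operatorname{clip}(\Delta_1;\Delta_2,w).$$
Let $\check\tau$ minimize $\max_{\tau'\in\mathcal S}\hat\Delta(\tau,\tau')$ over $\tau\in\mathcal S$. The estimator $\check\Theta_I$ is a candidate represented by $\check\tau$.

Step 1 is a combinatorial search, and we make no claim about its computational cost.

**2.3 Robustness Results.** The first result closes the gap in (1).

**Theorem 1: [Sharp Robustness]** *Assume $F\ne G$, R.1 and R.4. Take $x=3\log n$ and $\mathcal J=\{0,\dots,\lfloor\log_2n\rfloor\}$. Then*
$$\partial(\Theta,\check\Theta_I)-\min_{T\in\mathcal T_I}\partial(\Theta,T)\to0\quad\text{a.s.}$$
*In particular, $\limsup\partial(\Theta,\check\Theta_I)=\eta$ a.s.*

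For the finite-sample bound, put
$$\kappa:=\sup_t|F(t)-G(t)|,\qquad N:=n\kappa^2,\qquad \iota_j:=\frac1n\sum_{B\in\Pi_j}\min\{|B\cap\overline\Theta|,|B\cap\underline\Theta|\}.$$
The *impurity* $\iota_j$ is nonincreasing in $j$. Given $\sigma_0>0$, define
$$\zeta:=\min_{\tau\in\{\pm1\}^I}\Big\{H(\tau,s)+\frac{\ell(\tau)+x}{N}\Big\},\qquad 
\gamma_I:=\min_{j\in\mathcal J:\ K_j\le\sigma_0n/16}\Big\{\iota_j+\frac{\sqrt{K_jx}}N\Big\}.$$
These govern the errors of Steps 1 and 2 respectively. Observe that
$$x/N\le\zeta\le\eta_I+y/N.\tag{2}$$

**Theorem 2: [Bound on Excess Error]** *For each $\sigma_0>0$ there are $c_0,C>0$, depending only on $\sigma_0$, with the following property. If $\sigma_I\ge\sigma_0$ and $\zeta\le c_0$, then with probability at least $1-40|\mathcal J|e^{-x}$,*
$$\mathcal E(\check\Theta_I)\le C\min\Big\{\zeta,\ \ \frac yN+\sqrt{\frac{\eta_Iy}N}+\eta_I\min(\eta_I,\gamma_I)\Big\}.$$

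The estimator uses none of $\sigma_0,\kappa,\eta_I,\iota_j$. Because the bound holds for each grid separately, $\Theta$, $F$ and $G$ may vary with $I$.

**2.4 Proofs.**

**Proof of Proposition 1:** Let $S_I$ be the norm of the numbers $|F(X_i)-G(X_i)|$. Lemmas 2 and 3 of K&C state that, for $\varepsilon>0$ and large $n$,
$$\mathbf P\{\max_T|D_I(T)-\rho(T)S_I|>\varepsilon\}\le CMe^{-c\varepsilon^2n}.$$
This is summable by R.3. Mean dominance and Hoeffding's inequality give $\liminf S_I\ge\mu>0$ a.s. Hence $\max_T\rho(T)-\rho(\hat\Theta_I)\to0$ a.s.

As in K&C's Proposition 2, $\rho(\Theta)-\rho(T)$ is the minimum, over the two labelings of the regions of $T$, of
$$\lambda(\overline\Theta)\lambda(\underline\Theta\cap\overline T)+\lambda(\underline\Theta)\lambda(\overline\Theta\cap\underline T).$$
It therefore lies between $\sigma\,\partial(\Theta,T)$ and $(1-\sigma)\,\partial(\Theta,T)$. Both inequalities follow.

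Sharpness is trivial for $\sigma=1/2$. Otherwise take $d=1$, $\overline\Theta=[0,\sigma]$, and the two candidates $[0,\sigma-a]$ and $[0,\sigma+b]$, where $a$ is small and $a<b<a(1-\sigma)/\sigma$. Their values of $\rho(\Theta)-\rho(T)$ are $(1-\sigma)a$ and $\sigma b$. So the second is eventually selected, a.s. Its error is $b$, whereas $\eta=a$. □

**Proof of Theorem 1:** We first show that $\zeta\to0$. Given $\varepsilon>0$, choose a continuous $\phi$ on $[0,1]^d$ within $\varepsilon$ of the indicator of $\overline\Theta$ in $L_1$. Let $\phi_i$ be its average on the cell of $i$. By R.4,
$$n^{-1}\sum_i|\phi_i-\mathbb I\{i\in\overline\Theta\}|\le\varepsilon+o(1).$$
The cells of two nodes in one block of $\Pi_j$ are translates by at most $2^{-j}$ in each coordinate. So, for some $j$ not depending on $I$, the $\phi_i$ vary by at most $\varepsilon$ within each block.

The blockwise majority is a best $L_1$ approximation of an indicator by block constants. Hence $\iota_j\le2\varepsilon+o(1)$. At this fixed level the majority sign vector has bounded complexity, so $\limsup\zeta\le2\varepsilon$.

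Theorem 2 with $\sigma_0=\sigma/2$ and the Borel–Cantelli Lemma now give $\mathcal E(\check\Theta_I)\to0$ a.s. By R.4 we may replace $\partial_I$ by $\partial$. □

**Proof of Theorem 2:** The proof rests on four lemmas. Constants $C$ depend only on $\sigma_0$, and $c_0$ is taken small enough at each step. We use two standard inequalities.

- (DKW; Massart 1990.) For $k$ i.i.d. variables with c.d.f. $\Phi$, possibly taking the value $+\infty$, we have $\sup_t|\sum_i(\mathbb I\{X_i\le t\}-\Phi(t))|\le\sqrt{kz/2}$ with probability at least $1-2e^{-z}$.
- (Hoeffding 1963.) A centered variable $\xi$ with range of length at most 1 satisfies $\mathbf Ee^{a\xi}\le e^{a^2/8}$. A sum of $k$ independent such variables has modulus at most $\sqrt{kz/2}$ with probability at least $1-2e^{-z}$.

**Lemma 1:** *If $w,\alpha\ge0$ and $|b-z|\le w+\alpha$, then*
$$|\operatorname{clip}(a;b,w)-z|\le\min\{2w+\alpha,\ \max(|a-z|,\alpha)\}.$$

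*Proof:* The first bound is the triangle inequality. For the second, $[b-w,b+w]$ contains a point $z'$ within $\alpha$ of $z$, and the clipped value lies between $a$ and $z'$. □

Put $\beta:=\beta_{\hat t}$. From the conclusion of Lemma 2 onward, the sign of $s$ is chosen so that $\delta:=\delta_{\hat t}\ge0$. This choice does not affect $\zeta$.

**Lemma 2:** *With probability at least $1-18e^{-x}$,*
$$\kappa/4\le\delta\le\kappa/2,\qquad H(\tilde\tau,s)\le1600\zeta,\qquad|\tilde\delta-\delta|\le\delta/10,\qquad\tilde n\ge\sigma_0n/8.\tag{3}$$

*Proof:* Fix a sign for $s$, and let $\tau_0$ attain $\zeta$. For each $\tau$, the vectors $\tau,\tau_0,s$ divide $I$ into at most 8 sets. On each set apply DKW, with $z=\ell(\tau)+x$, to the variables equal to $X_i$ for $i\in I_1$ and to $+\infty$ otherwise. Outside an event of probability $16e^{-x}$, the following then holds for all $\tau$ and $t$: the projection of $Z(t)-f_t$ onto the vectors constant on these sets has squared norm at most
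$$\omega_\tau^2:=16(\ell(\tau)+x)/n.$$

Fix $t$, and let $\tau$ be the sign vector selected in Step 1 for this $t$. Put $g_0:=\beta_t+\delta_t\tau_0$, $a:=\|\hat f_t-f_t\|$ and $b:=\|g_0-f_t\|$. Comparing the criterion at $\hat f_t$ and at $g_0$ gives
$$a^2+48\ell(\tau)/n\le b^2+48\ell(\tau_0)/n+2\omega_\tau(a+b).$$
We have $2\omega_\tau(a+b)\le a^2/2+b^2+3\omega_\tau^2$ and $b^2\le\kappa^2H(\tau_0,s)$. Therefore
$$\|\hat f_t-f_t\|\le10\kappa\sqrt\zeta\quad\text{for all }t.\tag{4}$$

Now $\operatorname{sd}(f_t)=|\delta_t|\operatorname{sd}(s)$, with $\operatorname{sd}(s)\ge\sqrt{2\sigma_0}$ and $\sup_t|\delta_t|=\kappa/2$. By (4) and the choice of $\hat t$,
$$|\delta_{\hat t}|\ge\kappa/2-20\kappa\sqrt{\zeta/(2\sigma_0)}\ge\kappa/4.$$

Orient $s$ so that $\delta>0$. Let $\tau'$ be the sign vector of $\hat f_{\hat t}-\beta$, with $\operatorname{sign}(0):=1$. Wherever $\tau'\ne s$, the entries of $\hat f_{\hat t}$ and $f_{\hat t}$ differ by at least $\delta$. So (4) gives $H(\tau',s)\le1600\zeta<\sigma_0$, and $\tau'$ is not constant. Since $\tau'$ is a nondecreasing function of $\tilde\tau$, it equals $\tilde\tau$.

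It follows that $\|\tilde\tau-s\|\le80\sqrt\zeta$, so $\operatorname{sd}(\tilde\tau)\ge\sqrt{\sigma_0}$. Also
$$|\tilde\delta-\delta|\operatorname{sd}(\tilde\tau)\le\|\hat f_{\hat t}-f_{\hat t}\|+\delta\|\tilde\tau-s\|\le50\kappa\sqrt\zeta,$$
which gives the third claim.

Finally, each true region has at least $\sigma_0n/4$ nodes in $I_2$, except with probability $2e^{-\sigma_0n/8}$. This is at most $2e^{-x}$, because $x\le c_0n$ by (2). Then $\tilde n\ge\sigma_0n/4-1600\zeta n\ge\sigma_0n/8$. □

**Lemma 3:** *Condition on the split and on $\{X_i:i\in I_1\}$, and suppose that (3) holds. With conditional probability at least $1-12|\mathcal J|e^{-x}$,*
$$|\hat\beta-\beta|\le2w_0+C\kappa\zeta\quad\text{and}\quad|\hat\beta-\beta|\le C\kappa\big\{\min(\zeta,\gamma_I)+\sqrt{x/N}\big\}.\tag{5}$$

*Proof:* The variables $\xi_i:=Y_i-\beta-\delta s_i$, $i\in I_2$, are conditionally independent and centered, with ranges of length at most 1. Fix a level $j$ that is used. At most one node of each sign is discarded per block, so $n_\pm\ge(\tilde n-K_j)/2\ge\tilde n/4$. Put
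$$W_\pm:=\frac1{n_\pm}\sum h_P(Y'_P-\beta)(Y''_P-\beta)=U_\pm-\beta V_\pm+\beta^2.$$
Then
$$\hat\beta_j-\beta=(W_+-W_-)/(V_+-V_-).\tag{6}$$

*Denominator.* For each sign, Hoeffding's inequality gives
$$|V_\pm-2\beta\mp2\delta|\le2\delta nH(\tilde\tau,s)/n_\pm+\sqrt{x/n_\pm}$$
with probability at least $1-2e^{-x}$. By (2) and (3), the right side is at most $C\delta\sqrt\zeta$. So $V_+-V_-\ge3\delta$.

*Numerator.* Use primes also for the averages of $s$ and $\xi$ on the two halves of a piece. Then
$$n_\pm(W_\pm-\delta^2)=-\delta^2\sum h_P(1-s'_Ps''_P)+\delta\sum h_P(s'_P\xi''_P+s''_P\xi'_P)+\sum h_P\xi'_P\xi''_P.$$

For either $\epsilon\in\{\pm1\}$ we have $0\le1-s's''\le(1-\epsilon s')+(1-\epsilon s'')$. Thus $h_P(1-s'_Ps''_P)$ is at most twice the number of nodes of $P$ with $s_i\ne\epsilon$. We may take $\epsilon$ to be the majority sign of $s$ on the block containing $P$, or the value of $\tilde\tau$ on $P$. So the first sum lies between 0 and $2n\min\{\iota_j,H(\tilde\tau,s)\}$.

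The second sum is a combination of $2n_\pm$ of the $\xi_i$, with coefficients in $[-1,1]$. Its modulus is at most $\sqrt{n_\pm x}$ with probability at least $1-2e^{-x}$.

The third sum has at most $K_j$ independent terms $A'A''$, where $A':=\sqrt{h_P}\,\xi'_P$ and $A'':=\sqrt{h_P}\,\xi''_P$ are independent. Let $\mathcal N$ be an independent standard normal variable. For $|a|\le2$,
$$\mathbf Ee^{aA'A''}\le\mathbf Ee^{a^2A'^2/8}=\mathbf Ee^{aA'\mathcal N/2}\le\mathbf Ee^{a^2\mathcal N^2/32}=(1-a^2/16)^{-1/2}\le e^{a^2/16}.$$
Apply Markov's inequality with $a=\pm\min(2,4\sqrt{x/K_j})$. The third sum then has modulus at most $\sqrt{K_jx}+x$ with probability at least $1-2e^{-x}$.

*Conclusion.* Insert these bounds in (6), and use $\tilde\delta\le1.1\delta$. With probability at least $1-12e^{-x}$,
$$|\hat\beta_j-\beta|\le\alpha_j+\frac43\sqrt{\frac x{\tilde n}}+\frac{8(\sqrt{K_jx}+x)}{3\tilde n\delta}\le\alpha_j+w_j,\qquad\alpha_j:=C\kappa\min(\iota_j,\zeta).$$
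Take a union bound over the levels. The $\alpha_j$ are nonincreasing, so repeated use of Lemma 1 gives $|\hat\beta-\beta|\le2w_j+\alpha_j$ for every level used.

By (3), all $j\in\mathcal J$ with $K_j\le\sigma_0n/16$ are used. These include $j=0$, since $n\ge1/c_0$. Finally,
$$w_j\le C\kappa\big(\sqrt{x/N}+\sqrt{K_jx}/N\big),\qquad w_0\le C\kappa\sqrt{x/N},$$
and (5) follows. □

**Lemma 4:** *With probability at least $1-8e^{-x}$, for all $\tau,\tau'\in\mathcal S$ and all $t$,*
$$\tfrac12|\langle\tau'-\tau,\,Y(t)-f_t\rangle|\le\sqrt{2H(\tau,\tau')y/n}.$$

*Proof:* Divide $\{\tau\ne\tau'\}$ into four sets according to the values of $\tau$ and $s$. Apply DKW on each with $z=y$, and add the bounds using the Cauchy–Schwarz inequality. There are at most $(2M)^2$ pairs. □

To finish the proof of Theorem 2, assume the conclusions of Lemmas 2–4. They fail with probability at most $(26+12|\mathcal J|)e^{-x}$.

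For a pair $\tau,\tau'\in\mathcal S$, write $H:=H(\tau,\tau')$ and
$$\Delta:=H(\tau,s)-H(\tau',s)=\tfrac12\langle\tau'-\tau,s\rangle.$$
By (3) and Lemma 4,
$$|\Delta_1-\Delta|\le3200\zeta,\qquad|\Delta_2-\Delta|\le\frac{|\Delta|}9+\frac{H|\hat\beta-\beta|+\sqrt{2Hy/n}}{\tilde\delta}.$$
The first part of (5) gives $|\Delta_2-\Delta|\le w+|\Delta|/9+C\zeta$. Hence, by Lemma 1,
$$|\hat\Delta-\Delta|\le|\Delta|/9+C\zeta.\tag{7}$$
Also $|\hat\Delta-\Delta_2|\le w\le C\sqrt{Hy/N}$. So the second part of (5) gives
$$|\hat\Delta-\Delta|\le|\Delta|/9+C\sqrt{Hy/N}+CH\min(\zeta,\gamma_I).\tag{8}$$

Choose $\tau^*\in\mathcal S$ with $H(\tau^*,s)=\eta_I$, and put $E(\tau):=H(\tau,s)-\eta_I\ge0$. For the pairs $(\tau,\tau^*)$ and $(\tau^*,\tau)$ we have $|\Delta|=E(\tau)$ and $H\le2\eta_I+E(\tau)$. In (8), use $C\sqrt{Ey/N}\le E/9+C'y/N$ and $C\zeta\le1/9$. Together with (7), this gives $|\hat\Delta-\Delta|\le E(\tau)/3+R$ for both pairs, where
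$$R:=C\min\big\{\zeta,\ y/N+\sqrt{\eta_Iy/N}+\eta_I\min(\zeta,\gamma_I)\big\}.$$

In particular, $\hat\Delta(\tau^*,\tau)\le R$ for every $\tau$. By the definition of $\check\tau$, it follows that $\hat\Delta(\check\tau,\tau^*)\le R$. Thus $E(\check\tau)\le2R+E(\check\tau)/3$, and
$$\mathcal E(\check\Theta_I)\le E(\check\tau)\le3R.$$
By (2), $\eta_I\min(\zeta,\gamma_I)\le\eta_I\min(\eta_I,\gamma_I)+y/N$, which completes the proof. □

## 3. OPTIMALITY

**3.1 Minimax Excess Error.** Let $n_1=\dots=n_d=\nu$, a power of 2. The *perimeter* of $\Theta$ is $n^{-1}$ times the number of pairs of neighboring nodes that it separates. It is a discrete counterpart of the volume in R.4.

In this section $M,\eta,\kappa,p$ are prescribed bounds, $N:=n\kappa^2$, and $m:=\log M$. Constants depend only on $d$. Given $\mathcal T_I$, call $(\Theta,F,G)$ *admissible* if
$$\sigma_I\ge\tfrac14,\qquad\eta_I\le\eta,\qquad\sup|F-G|\ge\kappa,\qquad\text{perimeter}\le p.$$

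Let $\mathcal R$ be the infimum of the numbers $z$ with the following property. For every collection of at most $M$ candidates, some estimator $\hat T\in\mathcal T_I$ satisfies $\mathbf P\{\mathcal E(\hat T)>z\}\le1/20$ for all admissible triples. The estimator may be randomized and may know the four bounds.

Define
$$v:=\frac mN+\sqrt{\frac{\eta m}N},\qquad\gamma:=p+\Big(\frac{p^d}{n\kappa^4}\Big)^{1/(d+2)},\qquad r:=v+\eta\min(\eta,\gamma),$$
$$u:=p\kappa^{-2/d},\qquad\bar u:=u\log^{1/d}(e+1/u).$$

**3.2 Optimality Results.**

**Theorem 3: [Minimax Rate]** *There are $c_*,c,C>0$ with the following property. If $M\ge2$, $0<\kappa\le1/8$, $p\ge4d/\nu$ and $\eta+m/N\le c_*$, then*
$$c\min\{r,\ u\log^{1/d}(e+r/u)\}\ \le\ \mathcal R\ \le\ C\min\{r,\ u\log^{1/d}(e+1/u)\}.$$
*The upper bound is attained by $\check\Theta_I$ with $x=8$ and at most two levels. With $\mathcal J$ as in Theorem 1 and $x=\log(800|\mathcal J|)$, the estimator uses none of $\eta,\kappa,p$, and attains the upper bound up to a factor $O(\log\log n)$.*

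The two bounds have the same order when $r=O(u)$, and also when $r\ge u^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. So the order of $\mathcal R$ is determined whenever $m,\eta,\kappa,p$ scale as powers of $n$. In the remaining range our bounds differ by at most a factor of order $\log^{1/d}(e+1/u)$.

Each term has an interpretation. If $F$ and $G$ were known, one could fix $t$ with $|\delta_t|\ge\kappa/4$ and maximize $\langle\tau,Y(t)-\beta_t\rangle$ over $\mathcal S$. By Lemma 4, the excess error would be $O(v)$. The term $\eta\min(\eta,\gamma)$ is therefore the cost of not knowing the distributions. The quantity $\bar u$ is the bound obtained by projecting the pilot onto $\mathcal T_I$.

**Examples:** Table 1 takes $p\asymp1/\nu$ and bounded $M$. In the last two rows, ignorance of $F$ and $G$ changes the exponent.

TABLE 1: Order of the Minimax Excess Error.

| $d$ | $\kappa$ | $\eta$ | $v$ | $\bar u$ | $\mathcal R$ |
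|---|---|---|---|---|---|
| 1 | fixed | fixed | $n^{-1/2}$ | $n^{-1}\log n$ | $n^{-1}\log n$ |
| 2 | fixed | $n^{-1/4}$ | $n^{-5/8}$ | $n^{-1/2}\log^{1/2}n$ | $n^{-5/8}$ |
| 3 | fixed | $n^{-1/6}$ | $n^{-7/12}$ | $n^{-1/3}\log^{1/3}n$ | $n^{-1/2}$ |
| 3 | $n^{-1/4}$ | fixed | $n^{-1/4}$ | $n^{-1/6}\log^{1/3}n$ | $n^{-1/5}$ |

**3.3 Proofs.** Throughout, $k$ is a power of 2 and $b:=k^d$. For $k\le\nu$, a *$k$-cube* is a block of $\Pi_j$ with $2^j=\nu/k$. It has $b$ nodes, and $K_j=n/b$. Put $k_*:=(np^2\kappa^4)^{-1/(d+2)}$, so that $\gamma=p(1+k_*)$. Since $p\ge1/\nu$ and $N\ge1$, we have $k_*\le\nu$ and $u\ge1/N$.

**Proof of the Upper Bound:** Consider a box $B$ of nodes whose sides are at most $k'$. Suppose that it contains $a\le|B|/2$ nodes of one true region, and $q$ neighboring pairs separated by $\Theta$. Join each ordered pair of nodes of $B$ by the path that adjusts the coordinates in order. Each edge lies on at most $|B|k'/2$ paths. At least $2a(|B|-a)\ge a|B|$ paths cross $\Theta$. Hence
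$$a\le k'q/2.\tag{9}$$
In particular, $\iota_j\le pk$ at the level of the $k$-cubes.

*Bound on $\gamma_I$.* Take $\sigma_0=1/4$, and the smallest $k$ with $k\ge k_*$ and $b\ge64$. Then $k\le\nu$, $K_j\le n/64$, $\iota_j\le C\gamma$, and
$$\sqrt{K_j}/N=(nb\kappa^4)^{-1/2}\le pk_*.$$
So $\gamma_I\le C\sqrt x\,\gamma$ whenever this level belongs to $\mathcal J$.

*Bound on $\zeta$.* We may assume $\bar u\le1/8$, since otherwise the bound $\mathcal E\le C\bar u$ is trivial. Take the smallest $k$ with $b\kappa^2\ge\log(e+1/u)$. Then $u\le pk\le2\bar u\le1/4$, so $k\le\nu$. Let $\tau$ be the majority sign vector of $s$ on the $k$-cubes, so that $H(\tau,s)\le pk$.

By (9), the union of two adjacent cubes with opposite signs contains at least $k^{d-1}/2$ separated pairs. Each separated pair lies in at most $2d$ such unions. So the number $h$ of these unions is at most $\bar h:=4dpkK_j$, and $1\le\bar h\le dK_j$.

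The function $h\mapsto h\log(e^2dK_j/h)$ increases on $[0,dK_j]$, and its value at 1 is at least $(j+3)/2$. Therefore
$$\ell(\tau)\le3\bar h\log(e^2dK_j/\bar h)\le CpkK_j\log(e+1/u)\le CpkN.$$
This gives $\zeta\le C\bar u+x/N\le Cx\bar u$.

*Conclusion.* The quantities in Theorem 2 only decrease when $\sup|F-G|$ exceeds $\kappa$. For $x=8$, (2) gives $\zeta\le c_0$ if $c_*$ is small. With two levels, the failure probability is at most $80e^{-8}<1/20$. This proves the upper bound.

For the second choice of $(x,\mathcal J)$, Theorem 2 gives the bound $Cx\min(r,\bar u)$ when $x/N\le c_0/2$. When $x/N>c_0/2$ that bound is trivial, because $\min(r,\bar u)\ge1/(2N)$. □

**Proof of the Lower Bound:** We identify a set of nodes with the union of its cells. Let $\Omega$ be the half of the grid with first coordinate at most $1/2$. Its perimeter is $1/\nu\le p/4$. Adding or removing a $k$-cube increases the perimeter by at most $2dk^{d-1}/n$. We need three lemmas.

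**Lemma 5:** *Let $g,a,q\ge1$ and $L\ge2$ be integers, and put $z:=gab/n$. Suppose that*

(a) $L^g\le M$;

(b) $Lqz\le1/4$;

(c) $(q-1)z\le\eta$;

(d) $z\le pk/(4d)$;

(e) $\{1+(e^{4b\kappa^2}-1)/q\}^a\le0.64L$.

*Then $\mathcal R\ge z/5$.*

*Proof:* By (b), we can choose $gLaq$ distinct $k$-cubes outside $\Omega$. Arrange them in $g$ groups, each group in $L$ parts, and each part in $a$ lists of $q$ cubes. A candidate region consists of $\Omega$ and one whole part from each group. By (a), there are at most $M$ candidates.

To draw $\overline\Theta$, choose one part from each group, and one cube from each list of the chosen parts. All choices are uniform and independent. Add the chosen cubes to $\Omega$. Let $F$ and $G$ be Bernoulli with means $1/2+\kappa$ and $1/2$.

A candidate that has the wrong part in a proportion $\phi$ of the groups has error $(q-1)z+2z\phi\le1/4$. Its excess error is $2z\phi$. By (b)–(d), every triple drawn is admissible.

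Fix a group. Let $P_0$ be the law under which all its observations have distribution $G$. Let $P_l$ be their law given that part $l$ is chosen. Two independent choices from a list coincide with probability $1/q$, so
$$\mathbf E_0(dP_l/dP_0)^2=\{1+((1+4\kappa^2)^b-1)/q\}^a\le0.64L.$$

The observations outside the group are independent of the group's choices and data, and act only as randomization. Let $\psi_l$ be the conditional probability, given the group's data, that an estimator selects part $l$. Since $\sum_l\psi_l=1$, two applications of the Cauchy–Schwarz inequality give
$$\frac1L\sum_l\mathbf E_l\psi_l\le\frac1L\sum_l\sqrt{0.64L\,\mathbf E_0\psi_l}\le0.8.$$
Thus $\mathbf E\phi\ge0.2$. Since $\phi\le1$, we get $\mathbf P\{\phi>0.1\}\ge1/9>1/20$. □

**Lemma 6:** $\mathcal R\ge c\min\{v,\ u\log^{1/d}(e+v/u)\}$.

*Proof:* Put $\Lambda:=v/u$ and $g_0:=\lfloor\log_2M\rfloor\ge m/2$. Note that $v\le2c_*$, and that
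$$b/n\le k/\nu\le pk/(4d)\quad\text{whenever }k\le\nu.\tag{10}$$
In each case below we apply Lemma 5 with $h/2\le ga\le h$, for a suitable integer $h$. Let $\Lambda_0$ be a large constant.

*Case 1: $\Lambda\ge\Lambda_0$.* Take the largest $k$ with $16b\kappa^2\le\log\Lambda$. Then
$$e^{4b\kappa^2}\le\Lambda^{1/4},\qquad pk\asymp u\log^{1/d}\Lambda,\qquad pk\le v\Lambda^{-1}\log\Lambda\le1.$$
So $k\le\nu$, and $h:=\lfloor pkn/(4db)\rfloor\ge1$ by (10). Condition (d) holds, and
$$z\asymp u\log^{1/d}\Lambda,\qquad z/v\le\Lambda^{-1}\log\Lambda,\qquad h\log\Lambda\le CzN.$$

If $\eta\le m/N$, then $v\le2m/N$. Take $g=h$, $a=q=1$ and $L=\lceil\sqrt\Lambda\rceil$. For large $\Lambda_0$ we have $g\log L\le CzN\le m$, $Lz\le v$, and $\Lambda^{1/4}\le0.64L$. These give (a), (b) and (e), and (c) is trivial.

If $\eta>m/N$, then $v\le2\sqrt{\eta m/N}\le2\eta$. Take $L=2$, $g=\min(h,g_0)$, $a=\lfloor h/g\rfloor$ and $q=a\lceil\sqrt\Lambda\rceil$. Then (a) holds, and $a\le1+CzN/m$. Hence
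$$qz\le C\sqrt\Lambda\,(z+z^2N/m)\le C\sqrt\Lambda\,\eta\,(z/v+z^2/v^2)\le\eta,$$
which gives (b) and (c). The left side of (e) is at most $\exp(\Lambda^{-1/4})\le1.28$.

*Case 2: $\Lambda<\Lambda_0$.* Take the largest $k$ with $b\kappa^2\le1/32$. Then $c/N\le b/n\le1/N$ and $pk\asymp u$. For a small constant $c_1$, put
$$h:=\max(1,\lfloor c_1vN\rfloor),\qquad L=2,\qquad g=\min(h,g_0),\qquad q=a=\lfloor h/g\rfloor.$$
Then $cv\le z\le v+1/N$. Condition (a) holds. So does (e), since $\exp(e^{1/8}-1)<1.28$. Condition (d) follows from (10) if $h=1$, and from $z\le c_1v\le c_1\Lambda_0u$ otherwise.

Condition (c) is trivial if $a=1$. If $a\ge2$, then $g=g_0$ and $m\le2g_0\le h\le c_1vN$. This forces $v\le2\sqrt{\eta m/N}$, so
$$qz\le\frac{h^2}{g_0N}\le\frac{2c_1^2v^2N}m\le8c_1^2\eta\le\eta.$$
Finally, $2qz\le2(\eta+z)\le1/4$ for small $c_*$, which is (b). □

**Lemma 7:** *Put $r':=\eta\min(\eta,\gamma)$. There is a constant $A\ge1$ such that $r'\ge Av$ implies $\mathcal R\ge cr'$.*

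*Proof:* The hypothesis gives $\gamma\ge A/\sqrt N$ and $\eta\ge r'\ge A/(2N)$. Take the largest $k\le\max(1,k_*)$, so that $\gamma/4\le pk\le\gamma$. If $k\ge2$, then $k\le k_*$, that is,
$$nb\kappa^4(pk)^2\le1,\tag{11}$$
and hence $b\kappa^2\le16/A^2$. So for $A\ge32$ we have $b\kappa^2\le1/64$, whether or not $k=1$. In particular, $n/b\ge64N$ and $k\le\nu/2$.

Put $\epsilon:=c_2\min(\eta,pk)$ for a small constant $c_2$, and $h:=\lfloor\eta n/(2b)\rfloor$. Then $h\ge\eta n/(4b)$. Choosing $A$ large after $c_2$, we have
$$\epsilon h\ge4c_2r'N\ge2c_2A\ge80.$$
Let $B_+\subset I\setminus\Omega$ and $B_-\subset\Omega$ each be a union of $h$ $k$-cubes. The two candidates are $\overline T_+:=\Omega\cup B_+$ and $\overline T_-:=\Omega\setminus B_-$.

We use two priors, with Bernoulli $F$ and $G$. Write $\kappa':=\kappa\epsilon/(1-\epsilon)$.

- Under prior $+$, each $k$-cube outside $\Omega$ is added to $\Omega$ independently with probability $\epsilon$, giving $\overline\Theta$. The means of $F$ and $G$ are $(1+\kappa)/2$ and $(1-\kappa)/2-\kappa'$.
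- Under prior $-$, each $k$-cube of $\Omega$ is removed independently with probability $\epsilon$. The means are $(1+\kappa)/2+\kappa'$ and $(1-\kappa)/2$.

Under prior $\pm$, consider the event that the altered cubes cover at most a proportion $10\epsilon$ of the grid, and that at least $\epsilon h/2$ of them lie in $B_\pm$. By the Markov and Chebyshev inequalities, its probability is at least $1-0.05-4/(\epsilon h)\ge0.9$.

On this event $\sigma_I\ge1/4$, the perimeter is at most $p/4+20d\epsilon/k\le p$, and both candidates have error at most $\eta/2+10\epsilon\le\eta$. So the triple is admissible. Moreover, the error of $T_\mp$ exceeds that of $T_\pm$ by $2/n$ times the number of altered nodes in $B_\pm$. Thus
$$\mathcal E(T_\mp)\ge\epsilon hb/n\ge\epsilon\eta/4\ge c_2r'/16.\tag{12}$$

It remains to compare the marginal laws $P_\pm$ of the data. Let $P_0$ make the observations independent Bernoulli variables, with mean $(1+\kappa)/2$ on $\Omega$ and $(1-\kappa)/2$ elsewhere. Their common variance is $v_0\ge1/5$.

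Under $P_+$, the mean on each cube outside $\Omega$ is shifted by an independent copy of a variable $D$. This variable equals $\kappa$ with probability $\epsilon$ and $-\kappa'$ otherwise. So $\mathbf ED=0$ and $\mathbf ED^2\le2\epsilon\kappa^2$.

If $k=1$, then $P_+=P_0$. If $k\ge2$, let $D'$ be an independent copy of $D$. Since $|bDD'/v_0|\le1$, the second moment of the likelihood ratio on one cube is
$$\mathbf E(1+DD'/v_0)^b\le\mathbf Ee^{bDD'/v_0}\le1+b^2(\mathbf ED^2)^2/v_0^2\le1+100\,b^2\epsilon^2\kappa^4.$$
Multiplying over the $n/(2b)$ cubes and using (11), we get
$$\mathbf E_0(dP_+/dP_0)^2\le\exp(50\,nb\epsilon^2\kappa^4)\le\exp(50c_2^2).$$
The same holds for $P_-$ by symmetry.

For small $c_2$, the total variation distance between $P_+$ and $P_-$ is therefore at most $1/2$. So under one of the priors $\pm$, any given estimator selects $T_\mp$ with probability at least $1/4$. With probability at least $0.15>1/20$, it does so while the triple is admissible and (12) holds. □

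If $r'\ge Av$, then $r\le2r'$, and Lemma 7 gives $\mathcal R\ge cr$. Otherwise $r\le(A+1)v$, and Lemma 6 gives the stated lower bound. This proves Theorem 3. □
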